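# Hybrid Multi-Input Structures and Complexity Lower Bounds for Node Computations in Message Passing Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node in a message passing algorithm produces $n$ outgoing messages, the $j$-th from a tree whose leaves are all incoming messages but the $j$-th. Lu, He, and Tang proposed star-tree-based structures for this task, in a model where a $k$-input operation costs $c_k$, with $0<c_2\le\cdots\le c_m$. We study how far their complexity can be reduced when latency is unrestricted. A construction and a lower bound for all structures show that the lowest complexity per message, as $n\to\infty$, lies between the values of
$$\min_{2\le k\le K\le m}\Big\{c_k+\frac{c_K}{k+1}\Big(1+\frac ak+\frac a{\sqrt K}\Big)\Big\}$$
at $a=1/100$ and $a=20$. These values are close when the minimizing $k$ is large. For unit costs and large $m$, the least number of non-output operations per message is $1/(m-2\sqrt m+O(1))$, against $2/(m-1)$ for star trees. For $c_k=1+\varepsilon k$, small $\varepsilon$, and $m\ge\varepsilon^{-2/3}$, the lowest complexity per message is $1+2\sqrt\varepsilon+\Theta(\varepsilon^{5/6})$. Structures that fully reuse every intermediate result cannot attain it.

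## I. Introduction

Message passing algorithms, such as the decoders of low-density parity-check codes, repeat one local computation many times [1]. A node receives $x_1,\ldots,x_n$ and returns $y_1,\ldots,y_n$, where $y_j$ combines all $x_i$ with $i\ne j$. Each $y_j$ is evaluated by a tree, and the $n$ trees may share subtrees. The resulting graph is called a structure. Its complexity is the total cost of its computation nodes, each of which has at most $m$ inputs.

For $m=2$, the least number of computation nodes is $3n-6$ [2]. This value is also known in circuit complexity; see [3] and the references there. The tradeoff with latency for $m=2$ is studied in [2], [4]. For general $m$, Lu, He, and Tang [5] introduced star-tree-based structures for low complexity and isomorphic-DRT-based structures for low latency, where DRT means directed rooted tree. They optimized complexity within the first class. They also suggested that this class is nearly optimal among all structures, because its nodes are *fully reused*: each one serves every output that it could serve. They gave no lower bound for general structures with $m>2$.

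A small example shows that there is room for improvement. Let $m=6$ and $n=15$, and let every node cost 1. Split the messages into three blocks of five, and combine each block in one node. Compute $y_j$ from the other four messages in its block and the nodes of the other two blocks. This uses 18 nodes, while the best star tree uses 19.

Our contributions are as follows.

- For arbitrary nondecreasing costs, we combine the two classes of [5] into *hybrid structures* (Theorem 1). We prove a lower bound of the same form for all structures with $n\ge m+2$ (Theorem 3). It rests on an inequality between the degrees of the output nodes and those of the other nodes (Theorem 2).
- For unit costs and large $m$, the optimum has $n/(m-2\sqrt m+O(1))+O(m)$ non-output computation nodes (Theorem 4). Thus the number used by star trees can be asymptotically halved, and no more. For large $n$, star trees are suboptimal whenever $m\ge6$.
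- For $c_k=1+\varepsilon k$, small $\varepsilon$, $m\ge\varepsilon^{-2/3}$, and large $n$, the optimum per message is $1+2\sqrt\varepsilon+\Theta(\varepsilon^{5/6})$ (Theorem 5). Fully reused structures need $1+2\sqrt\varepsilon+\Omega(\varepsilon^{3/4})$, so none of them is optimal (Theorem 6).

Our construction uses the cyclic labelling of [2] and [5, Construction 5]. With two levels, this labelling is the classical circulant factorization of the complement of the identity matrix [6], [7]. Grouping messages into blocks appears for $m=2$ in [2], [4]. Rank arguments for additive circuits appear in [3], determinant arguments go back to Morgenstern [8], and the random ordering in Section V-A is the device behind the Caro–Wei bound [9]. The main new step is to give each node a complex multiplier and to use the high-order zero that a determinant has when all multipliers equal 1.

Section II fixes the model. Section III presents hybrid structures, and Section IV proves the general lower bound. Section V treats unit and affine costs, and Section VI concludes.

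## II. Preliminaries

Write $[n]=\{1,\ldots,n\}$. Let $\mathbf 1_A$ be the indicator vector of $A\subseteq[n]$, let $\mathbf 1=\mathbf 1_{[n]}$, and let $w(A)=\sum_{j\in A}w_j$.

### A. Structures

The *children* of a node are its in-neighbors, and its *degree* is their number.

**Definition 1** ([5]). A *structure* with input size $n\ge3$ is a directed acyclic graph with sources $x_1,\ldots,x_n$ and sinks $y_1,\ldots,y_n$ such that:

1. the nodes that reach $y_j$ induce a tree with root $y_j$ and leaves $\{x_i:i\ne j\}$;
2. every non-source node has degree between 2 and $m$;
3. no two nodes are roots of identical subtrees.

Fix complexity factors $0<c_2\le\cdots\le c_m$. A node of degree $k$ costs $c_k$, and $c(S)$ is the total cost of a structure $S$. Let $C_{\min}(n)$ be the minimum of $c(S)$ for input size $n$.

Nodes other than sources and sinks are called *auxiliary*. Let $U$ be their set and $t=|U|$. We use the following notation.

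- For $u\in U$, $k_u$ is its degree, $P_u$ is its set of auxiliary children, $A_u=\{i:x_i\text{ is a child of }u\}$, and $V_u=\{i:x_i\text{ reaches }u\}$.
- For $j\in[n]$, $k_j$ is the degree of $y_j$, $P_j$ is its set of auxiliary children, and $B_j=\{j\}\cup\{i:x_i\text{ is a child of }y_j\}$.

Definition 1 gives
$$|A_u|+|P_u|=k_u,\qquad |B_j|+|P_j|=k_j+1,\tag{1}$$
$$\mathbf 1_{V_u}=\mathbf 1_{A_u}+\sum_{v\in P_u}\mathbf 1_{V_v},\qquad \mathbf 1=\mathbf 1_{B_j}+\sum_{v\in P_j}\mathbf 1_{V_v}.\tag{2}$$

### B. Complexity per Message

By [5, Lemmas 2 and 3], the lowest complexity of star-tree-based structures is
$$n\min_{2\le k\le m}\Big\{c_k+\frac{2c_k}{k-1}\Big\}\tag{3}$$
up to an additive term bounded independently of $n$. Our bounds are expressed through
$$\eta(k,K)=\frac1k+\frac1{\sqrt K},\qquad \Gamma(a)=\min_{2\le k\le K\le m}\Big\{c_k+\frac{c_K}{k+1}\big(1+a\,\eta(k,K)\big)\Big\},$$
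where $k$ and $K$ are integers.

## III. Hybrid Structures

In this section, Section III-A builds hybrid structures from cyclic pieces called rings, and Section III-B bounds their complexity.

### A. Rings and Hybrid Structures

**Construction 1.** Take positive integers $\alpha,\omega,b,L$ with $b>\alpha$, $b+\alpha-1\le m$, and $\omega b\le m$. Put $N=\alpha\omega+1$.

*Step 1:* Create $L$ rings. Ring $\ell$ has positions $(\ell,i)$ and auxiliary nodes $u_{\ell,i}$, with $i$ taken modulo $N$. Define
$$Z(\ell,i)=\{u_{\ell,i+s\omega}:0\le s<\alpha\}.$$
For $\ell<L$, call $(\ell,1)$ and $(\ell+1,0)$ *mates*.

*Step 2:* Give each position without a mate a block of $b$ sources, and call this block its *bundle*. Give each pair of mates a common block of $b-\alpha$ sources. The bundle of a position with mate $\pi$ is the common block together with $Z(\pi)$. Every bundle thus has $b$ members.

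*Step 3:* The children of $u_{\ell,i}$ are the members of the bundles of $(\ell,i+1),\ldots,(\ell,i+\omega)$.

*Step 4:* For $x_j$ in the block of $(\ell,i)$, the children of $y_j$ are $Z(\ell,i)$ and the members of the bundle of $(\ell,i)$ other than $x_j$. For a common block, both mates give the same children.

A single ring is a two-level isomorphic-DRT-based structure with each input replaced by a block. For $\alpha=\omega=1$, a ring is the pair of nodes belonging to an edge of a star tree. The example in Section I has $(\alpha,\omega,b,L)=(2,1,5,1)$.

**Lemma 1.** *Construction 1 gives a structure with input size $L\alpha(\omega b-1)+b+\alpha$. Its outputs have degree $b+\alpha-1$, and it has $LN$ auxiliary nodes, all of degree $\omega b$.*

*Proof.* The degrees are immediate, and there are $LNb-(L-1)(b+\alpha)$ sources.

Define the *range* of a position without a mate to be its block. If $(\ell,0)$ has a mate, its range is the union of the blocks of rings $1,\ldots,\ell-1$. If $(\ell,1)$ has a mate, its range is the union of the blocks of rings $\ell+1,\ldots,L$. The ranges of the positions of any one ring partition the sources.

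We claim that the members of each bundle are roots of disjoint trees whose leaves form its range. This is clear for positions without mates. The nodes of $Z(\ell,i)$ use each bundle of ring $\ell$ exactly once, except that of $(\ell,i)$, which they do not use. Hence the claim for $(\ell,0)$ implies it for $(\ell+1,0)$, and the claim for $(\ell+1,1)$ implies it for $(\ell,1)$. Two inductions prove the claim.

It follows that the graph is acyclic and that each $y_j$ is the root of a tree with the required leaves. All blocks are nonempty, so every auxiliary node is a child of an output. Distinct nodes have distinct sets of children, which gives property 3. ∎

### B. The Complexity of Hybrid Structures

**Lemma 2.** *For $\alpha,\omega,b$ as in Construction 1 and every $n\ge3$,*
$$C_{\min}(n)\le\Big(c_{b+\alpha-1}+\frac{\alpha\omega+1}{\alpha(\omega b-1)}\,c_{\omega b}\Big)n+mc_m.$$

*Proof.* Take $L=\lceil n/(\alpha(\omega b-1))\rceil$ and delete the surplus sources together with their outputs. Remove nodes that become empty or unused, contract nodes of degree 1, and merge identical subtrees. No degree increases. The bound follows from Lemma 1 and $N\le\omega b\le m$. ∎

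**Theorem 1.** *For every $n\ge3$, $C_{\min}(n)\le\Gamma(20)\,n+mc_m$.*

*Proof.* Given $2\le k\le K\le m$, choose
$$\omega=\lfloor K/k\rfloor,\qquad \alpha=\big\lceil k/(2\sqrt K)\big\rceil,\qquad b=k+1-\alpha.$$
Then $\alpha\le\lceil\sqrt k/2\rceil\le k/2$, so $b>\alpha$. Also $\omega b\le K$, and $\omega\ge K/(2k)$ gives $\alpha\omega\ge\sqrt K/4$. Therefore
$$\frac{\alpha\omega+1}{\alpha(\omega b-1)}\le\frac{1+4/\sqrt K}{k-\alpha}\le\frac{(1+4/\sqrt K)(1+1/\sqrt K+4/k)}{k+1}\le\frac{1+20\eta(k,K)}{k+1}.$$
Now apply Lemma 2. ∎

## IV. The Lowest Complexity of General Structures

In this section, $S$ is an arbitrary structure. Section IV-A replaces its $n$ inputs by at most $t+1$ weighted inputs. Section IV-B proves the degree inequality, and Section IV-C derives the complexity bound.

### A. Basic Weightings

**Definition 2.** A vector $w\in\mathbb R_{\ge0}^n$ with support $I$ is a *basic weighting* of $S$ if:

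1. $w([n])=n$, and $w(A_u)=|A_u|$ for all $u\in U$;
2. the restrictions to $I$ of $\mathbf 1$ and the vectors $\mathbf 1_{A_u}$ span $\mathbb R^I$.

By (2), a basic weighting also satisfies $w(V_u)=|V_u|$ and $w(B_j)=|B_j|$. Moreover, property 2 holds with $V_u$ in place of $A_u$, and $|I|\le t+1$.

**Lemma 3.** *For any real $f_1,\ldots,f_n$, some basic weighting satisfies $\sum_jw_jf_j\le\sum_jf_j$.*

*Proof.* The nonnegative vectors with property 1 form a polytope containing $\mathbf 1$. Choose a vertex minimizing $\sum_jw_jf_j$. At a vertex, the columns of the constraint matrix indexed by the support are linearly independent. This is property 2. ∎

For a basic weighting, put $p_j=w_j/(k_j+1)$, which is at most 1 by (1). Define
$$\delta=t+1-\sum_{j\in I}p_j=(t+1-|I|)+\sum_{j\in I}(1-p_j),\qquad \sigma_u=\frac1{1+\sqrt{k_u}}.\tag{4}$$

### B. An Inequality for the Degrees

The bound $\delta\ge0$ is a plain rank bound. The next lemma strengthens it for structures of any depth.

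**Lemma 4.** *Every basic weighting satisfies $\sum_{u\in U}\sigma_u\le5\delta$.*

*Proof.* Let $H=\{j:p_j>1/2\}$ and $d=t+1-|H|\ge0$. If $H$ is empty, then $\delta\ge(t+1)/2$ and we are done. Assume $H\ne\emptyset$.

Assign a complex variable $\beta_u$ to each $u\in U$. For $i\ne j$, let $M_{ji}$ be the product of $\beta_u$ over the auxiliary nodes on the unique path from $x_i$ to $y_j$. Put $M_{jj}=1$ and
$$D(\beta)=\det(M_{ji})_{j,i\in H}.$$
We establish three properties of $D$.

*(a) $D(0)=1$.* At $\beta=0$, row $j$ of $M$ is $\mathbf 1_{B_j}$. If $i,j\in H$ are distinct and $i\in B_j$, then $w_i\le k_j+1-w_j<w_j$. Ordering $H$ by weight thus makes the submatrix triangular with unit diagonal.

*(b) If $|\beta_u|\le1/\sqrt{k_u}$ for all $u$, then $|D(\beta)|\le\prod_{j\in H}p_j^{-1/2}$.* For $i\in V_u$, let $\pi_{ui}$ be the product of the variables on the path from $x_i$ to $u$, including $\beta_u$. Put $\nu_u=\sum_{i\in V_u}w_i|\pi_{ui}|^2$. Then
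$$\nu_u=|\beta_u|^2\Big(|A_u|+\sum_{v\in P_u}\nu_v\Big),$$
so $\nu_u\le1$ by induction and (1). Consequently,
$$\sum_{i\in[n]}w_i|M_{ji}|^2=|B_j|+\sum_{v\in P_j}\nu_v\le k_j+1.$$
Hadamard's inequality for the matrix $(M_{ji}\sqrt{w_i})_{j,i\in H}$ gives (b).

*(c) $D(\beta)/\prod_u(1-\beta_u)$ is a polynomial of total degree at most $d$ in the quantities $1/(1-\beta_u)$.* The entry $M_{ji}$ contains $\beta_u$ exactly when $i\in V_u$ and $u$ reaches $y_j$. In that case, the path splits at $u$ into a part depending only on $i$ and a part depending only on $j$. So the coefficient of $\beta_u$ in $M$ has rank at most one, and $D$ has degree at most one in each variable. We may therefore write
$$D(\beta)=\sum_{W\subseteq U}a_W\prod_{u\in W}(1-\beta_u).$$
Subtract one row of the submatrix from all the others. The resulting $|H|-1$ rows vanish when every $\beta_u$ equals 1. Hence $a_W=0$ unless $|W|\ge|H|-1$, that is, unless $|U\setminus W|\le d$. This proves (c).

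Now substitute
$$\beta_u=\frac{\sigma_u\zeta}{1+\sigma_u\zeta},\qquad\text{so that}\qquad\frac1{1-\beta_u}=1+\sigma_u\zeta.$$
By (a) and (c), $q(\zeta)=D(\beta)\prod_u(1+\sigma_u\zeta)$ is a polynomial of degree at most $d$ with $q(0)=1$.

On the circle $|\zeta+3/4|=1/4$ we have $|\zeta|\le1$, so $|\beta_u|\le\sigma_u/(1-\sigma_u)=1/\sqrt{k_u}$. We also have $|1+\sigma_u\zeta|\le1-\sigma_u/2$ there. The function $q(\zeta)/(\zeta+3/4)^d$ is analytic outside the circle, including at infinity. The maximum principle and (b) give
$$1=|q(0)|\le3^d\prod_{j\in H}p_j^{-1/2}\prod_{u\in U}e^{-\sigma_u/2}.$$
Taking logarithms,
$$\sum_u\sigma_u\le2d\ln3+\sum_{j\in H}\ln(1/p_j).$$
For $j\in H$ we have $\ln(1/p_j)\le2(1-p_j)$. Also,
$$d\le(t+1-|I|)+2\sum_{j\in I\setminus H}(1-p_j).$$
Since $4\ln3<5$, the lemma follows from (4). ∎

**Theorem 2.** *Every structure satisfies*
$$\sum_{j=1}^n\frac1{k_j+1}\le1+\sum_{u\in U}\Big(1-\frac{\kappa}{1+\sqrt{k_u}}\Big)\tag{5}$$
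*with $\kappa=1/5$. For $m\ge4$, some structures violate (5) for every $\kappa>2$.*

*Proof.* Apply Lemma 3 with $f_j=-1/(k_j+1)$, and then Lemma 4.

For the second statement, take Construction 1 with $b=\alpha^2\omega$ and $2\le\alpha\omega\le\sqrt m$. By Lemma 1, the left side of (5) equals $1+L(\alpha\omega-1)$. The right side equals $1+L(\alpha\omega+1-\kappa)$. ∎

### C. The Lower Bound for Arbitrary Complexity Factors

In this subsection, $a=1/100$ and $\gamma=\Gamma(a)$. Lemma 5 bounds the joint cost of one weighted output and one auxiliary node. Theorem 3 sums these bounds along a matching.

**Lemma 5.** *Let $2\le k,K\le m$, $0\le w\le k+1$, and $p=w/(k+1)$. Then $w(\gamma-c_k)\le3c_2$. If also $w\le K$, then*
$$\Delta:=wc_k+c_K-\gamma w\ge c_2\Big(\frac{1-p}2-4a\,\eta(k,K)\Big).$$

*Proof.* We always have $1+a\eta\le3/2$. The pair $(2,2)$ in the definition of $\Gamma$ gives $\gamma\le2c_2$, and the pair $(k,k)$ gives
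$$w(\gamma-c_k)\le pc_k\big(1+a\eta(k,k)\big).\tag{6}$$
The left side is nonpositive if $c_k\ge2c_2$, and is at most $3c_2$ otherwise. This proves the first claim. It also gives $\Delta\ge c_2$ when $c_k\ge2c_2$ or $c_K\ge4c_2$. So assume $c_k<2c_2$ and $c_K<4c_2$.

If $k\le K$, the pair $(k,K)$ gives $\Delta\ge c_K(1-p)-ac_K\eta(k,K)$, which suffices.

If $K<k$, the pair $(K,K)$ and inequality (6) give, respectively,
$$\Delta\ge w(c_k-c_K)-ac_K\eta(K,K),$$
$$\Delta\ge c_K(1-p)-p(c_k-c_K)-ac_k\eta(k,k).$$
Average these two bounds. The result follows since $w\ge p$, $c_K\le c_k<2c_2$, and $\eta(k,k)\le\eta(K,K)\le2\eta(k,K)$. ∎

**Theorem 3.** *For every $n\ge m+2$, $C_{\min}(n)\ge\Gamma(1/100)\,n-4c_2$.*

*Proof.* Apply Lemma 3 with $f_j=c_{k_j}$. By Definition 2, the matrix with rows $\mathbf 1,\mathbf 1_{A_u}$ and columns $I$ has a nonsingular submatrix of order $|I|$. A nonzero term of its determinant gives a set $I'\subseteq I$ with $|I\setminus I'|\le1$, and distinct nodes $u(j)$ with $j\in A_{u(j)}$ for $j\in I'$. In particular, $w_j\le k_{u(j)}$.

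Since $n\ge m+2$, every $P_j$ is nonempty. Thus $w_j\le k_j$ and $1-p_j\ge1/(k_j+1)$, which gives
$$\eta(k_j,k_{u(j)})\le\tfrac32(1-p_j)+2\sigma_{u(j)}.$$
We have $c(S)\ge\sum_jw_jc_{k_j}+\sum_uc_{k_u}$, and each unmatched auxiliary node costs at least $c_2$. Lemma 5 therefore yields
$$\frac{c(S)-\gamma n}{c_2}\ge\Big(\frac12-6a\Big)\sum_{j\in I'}(1-p_j)+(t-|I'|)-8a\sum_u\sigma_u-3.$$
Here $t-|I'|\ge0$ and $\sum_{j\in I'}(1-p_j)+t-|I'|\ge\delta-1$. By Lemma 4, the right side is at least $0.44(\delta-1)-0.4\delta-3\ge-4$. ∎

To compare Theorems 1 and 3, let $(k,K)$ attain $\Gamma(1/100)$. Comparison with $(k,k)$ gives $c_K\le1.02c_k$, so
$$\Gamma(20)/\Gamma(1/100)\le1+41k^{-3/2}.$$
The bounds are thus close when nodes of large degree are economical. When $k$ is small, they agree only within a constant factor.

## V. The Lowest Complexity for Unit and Affine Complexity Factors

In this section, Section V-A sharpens the lower bound when all nodes cost the same. Section V-B charges for both nodes and edges, and Section V-C shows that full reuse is then incompatible with optimality.

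### A. Unit Complexity Factors

Let $c_2=\cdots=c_m=1$, as when each operation occupies one $m$-input unit. By (3), the best star trees use about $2n/(m-1)$ auxiliary nodes. Define
$$r=\lfloor\sqrt m\rfloor,\qquad\rho=\frac{r(m-r)}{r+1},\qquad\lambda=m+6-2\sqrt{m+7}.$$

**Theorem 4.** *For unit complexity factors, $m\ge2$, and $n\ge3$,*
$$n+\frac{n-m-1}{\lambda}\le C_{\min}(n)\le n+\frac n\rho+m.$$
*Moreover, $\rho>\lambda-5$.*

*Proof.* The upper bound is Lemma 2 with $\omega=1$, $\alpha=r$, and $b=m+1-r$. Also,
$$\rho=m+1-r-\frac{m+1}{r+1}\ge m+1-2\sqrt{m+1}>\lambda-5.$$

For the lower bound, put $g=m+1-\lambda\ge1$. Direct calculation gives
$$\lambda-g=(g+1)^2/4\ge g.\tag{7}$$
We must show that $\Phi:=\lambda(t+1)+g-n$ is nonnegative.

Fix a basic weighting. Call $j$ *heavy* if $w_j>\lambda$, and *light* otherwise. For heavy $j$, put $s_j=m+1-w_j$, so that $0\le s_j<g$ and $w_j-\lambda=g-s_j$. Since $2\lambda>m+1$, each $A_u$ and each $B_i$ contains at most one heavy index.

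An index lying in no $A_u$ lies in every $B_i$. Hence at most one heavy index lies in no $A_u$; the term $g$ in $\Phi$ will pay for it. Among the other heavy indices, call $j$ *good* if it lies in at least two sets $A_u$, or in a set $A_u$ with $V_u\cap I=\{j\}$. Call the rest *bad*, and let $h$ be their number. We bound $\Phi$ in two ways.

*First bound.* A bad $j$ lies in exactly one $A_u$, and there is some $i\in V_u\cap I$ with $i\ne j$. The path from $x_j$ to $y_i$ cannot pass through $u$, so $j\in B_i$. Thus $i$ is light and $w_i+w_j\le m+1$, and different bad indices give different $i$. Since $|I|\le t+1$,
$$\Phi\ge g+\sum_{j\in I}(\lambda-w_j)\ge(\lambda-g)h-\sum_{j\text{ good}}(g-s_j).\tag{8}$$

*Second bound.* Form $R\subseteq I$ by taking every heavy index, and each light index $i$ independently with probability $w_i/\lambda$. Then
$$\lambda\,\mathbb E|R|=n-\sum_{j\text{ heavy}}(g-s_j).$$
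Independently, order $U$ uniformly at random. Call $u$ *redundant* if, after restriction to $R$, the vector $\mathbf 1_{V_u}$ is spanned by $\mathbf 1$ and the vectors $\mathbf 1_{V_v}$ of earlier nodes. All these vectors together span $\mathbb R^R$. So $t+1$ is at least $|R|$ plus the number of redundant nodes.

Let $j\in A_u$ be heavy, and note that $u\notin P_u\cup P_j$. Suppose that $R$ meets $A_u\cup B_j$ only in $j$, and that $u$ comes after all of $P_u\cup P_j$. Then $\mathbf 1_{A_u}$ and $\mathbf 1_{B_j}$ agree on $R$, so $u$ is redundant by (2). Put
$$\mu=|A_u|+|B_j|-2w_j\ge0,\qquad \tau=|P_u|+|P_j|+1.$$
By (1) and (7), $\mu+\tau=k_u+k_j+2-2w_j\le2s_j\le\lambda$. Hence $u$ is redundant with probability at least
$$\frac{1-\mu/\lambda}{\tau}\ge\frac1{\mu+\tau}\ge\frac1{2s_j}.$$
If $V_u\cap I=\{j\}$, then $k_u\le|V_u|=w_j$, and so $\mu+\tau\le s_j+1$. In either case, a good $j$ accounts for at least $1/(s_j+1)$ redundant nodes in expectation. No node is counted for two heavy indices. Taking expectations,
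$$\Phi\ge\sum_{j\text{ good}}\Big(\frac\lambda{s_j+1}-(g-s_j)\Big)-gh.\tag{9}$$

Add (8) and (9) with weights $g/\lambda$ and $(\lambda-g)/\lambda$. The terms in $h$ cancel, leaving
$$\Phi\ge\sum_{j\text{ good}}\frac{\lambda-g-(s_j+1)(g-s_j)}{s_j+1}.$$
Every summand is nonnegative by (7). ∎

The improvement over star trees already appears for small $m$. Lemma 2 with $\alpha=2$, $\omega=1$, and $b=m-1$ uses $3/(2(m-2))$ auxiliary nodes per message. This is less than $2/(m-1)$ for all $m\ge6$. For $m=6$, the total is $11n/8+O(1)$, against $7n/5+O(1)$ for star trees.

### B. Affine Complexity Factors

Let $c_k=1+\varepsilon k$, so that each node costs 1 and each edge costs $\varepsilon$. By (3), star trees need at least $1+2\sqrt{2\varepsilon}$ per message as $n\to\infty$.

**Theorem 5.** *There are absolute constants $\varepsilon_0,a_1,a_2>0$ with the following property. If $c_k=1+\varepsilon k$, $0<\varepsilon\le\varepsilon_0$, $m\ge\varepsilon^{-2/3}$, and $n$ is large enough in terms of $\varepsilon$ and $m$, then*
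$$a_1\varepsilon^{5/6}\le\frac{C_{\min}(n)}n-1-2\sqrt\varepsilon\le a_2\varepsilon^{5/6}.$$

*Proof.* The choice $k=\lceil\varepsilon^{-1/2}\rceil$, $K=\lceil\varepsilon^{-2/3}\rceil$ gives $\Gamma(20)\le1+2\sqrt\varepsilon+O(\varepsilon^{5/6})$.

Now let $a=1/100$. Every $K$ satisfies $\varepsilon K+a/\sqrt K\ge a\varepsilon^{1/3}$, as one sees by comparing $K$ with $\varepsilon^{-2/3}$. Therefore
$$\Gamma(a)\ge\min_k\Big\{1+\varepsilon k+\frac{1+a\varepsilon^{1/3}}{k+1}\Big\}\ge1-\varepsilon+2\sqrt{\varepsilon(1+a\varepsilon^{1/3})}.$$
For small $\varepsilon$, this is $1+2\sqrt\varepsilon+\Omega(\varepsilon^{5/6})$. Apply Theorems 1 and 3. ∎

The hybrid structures used here have $\alpha$ and $\omega$ both of order $\varepsilon^{-1/6}$. The nodes of a ring then overlap heavily, and an output in the ring uses only a small fraction of them.

### C. The Complexity of Fully Reused Structures

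Following [5, Section IV-A], call a structure *fully reused* if each $u\in U$ reaches every $y_j$ with $j\notin V_u$. All star-tree-based structures have this property.

**Theorem 6.** *Let $c_k=1+\varepsilon k$ with $0<\varepsilon\le1/625$, and let $n\ge m+2$. Every fully reused structure satisfies*
$$c(S)\ge\big(1+2\sqrt\varepsilon+\tfrac18\varepsilon^{3/4}-\varepsilon\big)n-1.$$

*Proof.* If some $j$ lies outside $V_u\cup V_{u'}$, then $u$ and $u'$ both belong to the tree of $y_j$. Thus any two sets $V_u,V_{u'}$ are nested, are disjoint, or cover $[n]$. Such a family has a tree representation [10]: there are an oriented tree with edge set $U$ and a placement of $[n]$ on its $t+1$ vertices, such that $V_u$ consists of the indices on the tail side of edge $u$. Here $t\ge1$ because $n\ge m+2$.

Let $n_v$ be the number of indices at vertex $v$, and put $z=\varepsilon^{-1/2}\ge25$. Call $v$ *big* if $n_v\ge z/2$, and *small* otherwise. For small $v$, let $d_v^-$ and $d_v^+$ count its big in-neighbors and big out-neighbors. Let $e$ be the number of edges joining two big vertices.

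A set $V_u$ contains $i$ but not $j$ exactly when $u$ is a forward edge on the tree path from $i$ to $j$. This has two consequences.

- Let $j$ be at $v$. The other indices at $v$, and all indices at out-neighbors of $v$, belong to $B_j$. In addition, choose one index at each big $v''\ne v$ for which $v\to v'\leftarrow v''$ with $v'$ small. No two chosen indices lie in a common $V_u$ avoiding $j$, so each requires a further child of $y_j$.
- Let $u$ be an edge from a small $v$ to a big $v'$. Every index at another out-neighbor of $v$ belongs to $A_u$, since $u$ is the only auxiliary node that contains it and avoids the indices at $v'$. Hence $k_u\ge(d_v^+-1)z/2$.

Put $\Psi=c(S)+1-(1+2\sqrt\varepsilon-\varepsilon)n$. Inserting these bounds into $c(S)=n+t+\varepsilon(\sum_jk_j+\sum_uk_u)$ gives
$$\Psi\ge\sum_v\Big(1-\frac{n_v}z\Big)^2+\frac e4+\sum_{v\text{ small}}\frac{d_v^-(d_v^--1)+d_v^+(d_v^+-1)}{2z}.$$

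For small $v$, write $d_v=d_v^-+d_v^+$. Half of its term in the first sum, together with its term in the last sum, is at least
$$\frac18+\frac{d_v^2}{4z}-\frac{d_v}{2z}\ge\frac{d_v}{2\sqrt{2z}}-\frac{d_v}{2z}\ge\frac{d_v}{4\sqrt z}.$$
Also $e/4\ge2e/(4\sqrt z)$. Every big vertex has an incident edge, so $2e+\sum_{v\text{ small}}d_v$ is at least the number of big vertices. Thus
$$\Psi\ge\sum_v\Big[\frac12\Big(1-\frac{n_v}z\Big)^2+\frac{\mathbb 1\{v\text{ is big}\}}{4\sqrt z}\Big].$$
Each summand is at least $n_v/(8z^{3/2})$, as one checks separately for $n_v<z/2$, $z/2\le n_v\le2z$, and $n_v>2z$. Hence $\Psi\ge\varepsilon^{3/4}n/8$. ∎

By Theorems 5 and 6, for sufficiently small $\varepsilon$, $m\ge\varepsilon^{-2/3}$, and large $n$, no complexity-optimal structure is fully reused.

## VI. Conclusion

We constructed hybrid structures and proved a lower bound of the same form for all structures. For unit costs with large $m$, they asymptotically halve the number of auxiliary nodes of star trees, which is best possible. Since the $n$ outputs are unavoidable, the relative saving in total complexity is of order $1/m$. For affine costs with cheap edges and large enough $m$, we determined the first two terms of the optimum and the order of the third, and showed that optimal structures cannot be fully reused.

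We have not optimized latency, and the bounds do not give the exact optimum for a fixed $m\ge3$. The best constant $\kappa$ in (5), over all $m$, lies between $1/5$ and $2$. Whether it equals 2 remains open.
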